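\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Xopt}{\bar{\mathcal{X}}}
\newcommand{\PC}{\mathbf{(C)}}
\newcommand{\PU}[1]{(\mathbf{U}_{#1})}
\newcommand{\CQ}[1]{(\mathbf{CQ}_{#1})}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\norm}[1]{\left\|#1\right\|}
\DeclareMathOperator{\av}{av}

\title{Exact Penalty Methods for Variationally Coherent Stochastic Programs with an Unknown Penalty Parameter}
\author{Claude}
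\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The paper studies stochastic programs with equality and inequality constraints on a compact convex set. Jastrzębski and Pytlak showed that stochastic mirror descent on an exact penalty function converges almost surely if the user supplies a large enough penalty parameter for which the penalized problem is variationally coherent. Such parameters may fill only a short bounded interval. We show that it suffices for one of them to exist, with ``large enough'' meaning larger than the norms of the Lagrange multipliers at the solutions. A mirror descent method that draws one gradient sample per iteration produces outputs which converge almost surely to a global solution. It does not know the parameter, eventually never exceeds it, and needs no reciprocity condition on the regularizer. Outputs must be distinguished from query points: no first-order method has queries converging to the solution on the whole class. When the penalized problem is coherent for all parameters from the initial one upwards, a single-loop rule makes the entire sequence of iterates converge and changes the parameter only finitely often. This solves the stochastic penalty update problem left open by those authors, without growing sample sizes.
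\end{abstract}

\section{Introduction}

Exact penalization turns a constrained problem into a nonsmooth problem with simple constraints, to which stochastic first-order methods apply. Its practical difficulty is the penalty parameter. The right value depends on Lagrange multipliers, which are unknown, and the classical tests for adjusting it need accurate gradients.

Zhou, Mertikopoulos, Bambos, Boyd and Glynn \cite{zhou} proved that stochastic mirror descent (SMD) converges almost surely on smooth variationally coherent problems. Jastrzębski and Pytlak \cite[Theorem 12]{JP} extended this result to exact penalty functions $P_p=f+pM$, where $M$ measures constraint violation. Their method must be given a value of $p$ at which the penalty is both exact and coherent. They also analyse rules that adjust $p$, but only for exact gradients. For noisy gradients they suggest tests on growing minibatches and leave the analysis open \cite[Section 4.2]{JP}. A later penalty update with adaptive sample sizes is studied numerically, without analysis, in \cite[Appendix D.6]{J26}.

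One cannot remove the difficulty by letting $p$ tend to infinity, because coherence may be lost as $p$ grows. For the projection of a point at distance $r>1$ from the origin onto the unit sphere, the penalty in Section~\ref{sec:example} is exact and coherent only for $p$ between $r-1$ and $r+1$. A rule that multiplies $p$ by a constant can jump over this interval.

Our main result, Theorem~\ref{thm:main}, replaces knowledge of the parameter by its existence. Suppose that some $p$ is exact, gives a coherent problem, and exceeds the norms of the multipliers at the solutions. Then the outputs of Algorithm~\ref{alg:sweep} converge almost surely to the solution that minimizes the regularizer, and the penalties used are eventually at most $p$. The smoothness, noise and step size assumptions are those of \cite{JP}, while the reciprocity condition of \cite{JP,zhou} is dropped. If coherence is weakened to the absence of non-optimal stationary points, the outputs still approach the solution set.

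Two further results concern the whole sequence of iterates. Theorem~\ref{thm:single} treats the setting of \cite[Section 4]{JP}, in which coherence is assumed at the value where the parameter settles. It gives a single-loop, single-sample rule for which the parameter is eventually constant and the last iterate converges to a solution. The rule also covers the $\ell_1$ and $\ell_\infty$ penalties, which the tests of \cite{JP} exclude. Theorem~\ref{thm:lower} shows that under the hypothesis of Theorem~\ref{thm:main} alone no first-order method can guarantee that its query points converge to a solution.

Throughout, $\V$ is a finite-dimensional space with norm $\norm{\cdot}$, and $\norm{\cdot}_\star$ is the dual norm. On the constraint space $\R^m$ we use a norm $|\cdot|$ that depends only on the absolute values of the coordinates, for example any $\ell_\beta$ norm with $1\le\beta\le\infty$. Its dual is $|\cdot|_\star$. For $c=(c_1,\dots,c_m)$ and $\mu\in\R^m$ we write $\nabla c(x)\mu=\sum_i\mu_i\nabla c_i(x)$.

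\section{Problem Setup}

Let $\X\subset\V$ be compact and convex, with diameter $D$, and let $E$ and $I$ partition $\{1,\dots,m\}$. Problem $\PC$ is
\[
\text{minimize } f(x)=\E[F(x;\omega)] \text{ over } x\in\X
\quad\text{subject to}\quad c_i(x)=0\ (i\in E),\quad c_i(x)\le0\ (i\in I).
\]
We assume that it is feasible and denote its solution set by $\Xopt$. The following assumptions of \cite{JP} are understood to hold on a neighbourhood of $\X$.
\begin{description}
\item[(A1)] For almost every $\omega$, the function $F(\cdot;\omega)$ is of class $C^1$.
\item[(A2)] $\sup_x\E\norm{\nabla F(x;\omega)}_\star^2<\infty$.
\item[(A3)] The map $c$ is of class $C^1$.
\end{description}
By uniform integrability, $f$ is $C^1$ and $\nabla f=\E\nabla F$. The constraints and their gradients are evaluated exactly.

For $u\in\R^m$, let $u^+$ be obtained by replacing $u_i$ with $\max(u_i,0)$ for $i\in I$. Put $M(x)=|c(x)^+|$. Problem $\PU p$ is to minimize $P_p=f+pM$ over $\X$, and $\Xopt_p$ is its solution set.

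Let $\R^m_I=\{\mu:\mu_i\ge0\text{ for }i\in I\}$ and $S=\{\mu\in\R^m_I:|\mu|_\star\le1\}$. Then
\begin{equation}\label{eq:holder}
\ip{\mu}{c(x)}\le\ip{\mu}{c(x)^+}\le|\mu|_\star M(x)\qquad(\mu\in\R^m_I).
\end{equation}
A norming vector for $c(x)^+$ can be chosen with the signs of $c(x)^+$ and with zeros where $c(x)^+$ vanishes. Hence $M(x)=\max_{\mu\in S}\ip{\mu}{c(x)}$. Denote the set of maximizers by $S(x)$. The map $x\mapsto S(x)$ has closed graph. By \eqref{eq:holder}, each $\mu\in S(x)$ has $\mu_i=0$ when $i\in I$ and $c_i(x)<0$, and has $|\mu|_\star=1$ when $x$ is infeasible.

We fix a common bound $L$ for $\norm{\nabla f(x)}_\star$ and $\norm{\nabla c(x)\mu}_\star$ over $x\in\X$, $\mu\in S$. The functions $f$, $M$ and $\ip{\mu}{c(\cdot)}$, $\mu\in S$, are then $L$-Lipschitz on $\X$.

\subsection{Constraint Qualification}

For feasible $x$, put $N(x)=\{\lambda\in\R^m_I:\ip{\lambda}{c(x)}=0\}$, so that $S(x)=S\cap N(x)$. The set of Lagrange multipliers at $x$ is
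\[
\Lambda(x)=\{\lambda\in N(x):\ \ip{\nabla f(x)+\nabla c(x)\lambda}{z-x}\ge0\ \text{ for all } z\in\X\}.
\]

\begin{definition}[Constraint qualifications]
Condition $\CQ0$ holds if, for every $x\in\Xopt$, the only $\nu\in N(x)$ with $\ip{\nabla c(x)\nu}{z-x}\ge0$ for all $z\in\X$ is $\nu=0$. Condition $\CQ1$ holds if there are $\hat x\in\X$ and $\zeta>0$ such that $\ip{\nabla c(x)\mu}{x-\hat x}\ge\zeta$ for all infeasible $x\in\X$ and all $\mu\in S(x)$.
\end{definition}

The first condition is the dual form of Robinson's qualification \cite{robinson}, imposed only at solutions. The second is the consequence of $(\mathbf{CQ_{VC}X})$ that is used in \cite[Section 4.1]{JP}.

Condition \textbf{(CQ)} of \cite{JP} concerns the directions $d\in\X-x$ with $\ip{\nabla c_i(x)}{d}<0$ for all $i\in I$. It requires that they exist and that their images under the Jacobian of the equalities cover a neighbourhood of $0$. This fails at a minimizer of any $c_i$ over $\X$, so we read it as a condition at the solutions, as in \cite[Theorem 3]{JP}. It then implies $\CQ0$. Indeed, a direction with image $0$ forces $\nu_i=0$ for $i\in I$, and the remaining directions force $\nu_i=0$ for $i\in E$.

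\subsection{Clarke's Generalized Gradient}

The function $P_p$ is a convex function composed with a $C^1$ map. The chain rule \cite[Theorem 2.3.10]{clarke} gives
\[
\partial_CP_p(x)=\{\nabla f(x)+p\nabla c(x)\mu:\ \mu\in S(x)\}.
\]
A point $x\in\X$ is \emph{stationary} for $\PU p$ if some $g\in\partial_CP_p(x)$ satisfies $\ip{g}{z-x}\ge0$ for all $z\in\X$. Every minimizer is stationary. Since $S(x)=S\cap N(x)$ at feasible points,
\begin{equation}\label{eq:kkt}
\text{a feasible $x$ is stationary for $\PU p$}\iff \text{some $\lambda\in\Lambda(x)$ has $|\lambda|_\star\le p$}.
\end{equation}

\subsection{Variational coherence}

\begin{definition}[Variational coherence \cite{JP,zhou}]
Problem $\PU p$ is \emph{coherent} if $\ip{g}{x-z}\ge0$ for all $x\in\X$, $z\in\Xopt_p$ and $g\in\partial_CP_p(x)$, with strict inequality when $x\notin\Xopt_p$.
\end{definition}

We call $p$ \emph{exact} if all points of $\Xopt_p$ are feasible. In that case $\Xopt_p=\Xopt$.

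\begin{definition}[Admissible parameter]\label{def:adm}
A number $p>0$ is \emph{admissible} if
\begin{enumerate}
\item[(i)] every stationary point of $\PU p$ belongs to $\Xopt$;
\item[(ii)] $|\lambda|_\star<p$ for all $x\in\Xopt$ and $\lambda\in\Lambda(x)$.
\end{enumerate}
\end{definition}

Stationary points of a coherent problem are minimizers. Thus (i) holds when $p$ is exact and $\PU p$ is coherent, as is assumed in \cite[Theorem 12]{JP}. The same is true under the weak coherence of \cite[Theorem 15]{JP}.

Condition (ii) is the classical meaning of a large enough parameter \cite{HM}. It is slightly more than exactness. By \eqref{eq:kkt}, an exact $p$ is at least the smallest multiplier norm at each solution. So if the multiplier at each solution is unique, (ii) excludes at most one exact value. In general we have the following standard fact.

\begin{lemma}\label{lem:exact}
Under $\CQ0$, all sufficiently large $p$ are exact and satisfy \textup{(ii)}.
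\end{lemma}

\begin{proof}
Suppose that $p_n\to\infty$ and that $x_n\in\Xopt_{p_n}$ is infeasible. Since $P_{p_n}(x_n)$ is at most the optimal value of $\PC$, a subsequence of $x_n$ converges to some $x\in\Xopt$. The point $x_n$ is stationary with some $\mu_n\in S(x_n)$, and $|\mu_n|_\star=1$. Divide the stationarity inequality by $p_n$. Any cluster point of $\mu_n$ along the subsequence then violates $\CQ0$ at $x$.

Likewise, if $x_n\in\Xopt$, $\lambda_n\in\Lambda(x_n)$ and $|\lambda_n|_\star\to\infty$, a cluster point of $(x_n,\lambda_n/|\lambda_n|_\star)$ violates $\CQ0$.
\end{proof}

\subsection{The mirror descent algorithm}

Let $h:\X\to\R$ be continuous and $K$-strongly convex. The conjugate, the mirror map and the Fenchel coupling are
\[
h^*(y)=\max_{x\in\X}\{\ip yx-h(x)\},\quad
Q(y)=\arg\max_{x\in\X}\{\ip yx-h(x)\},\quad
F_h(z,y)=h(z)+h^*(y)-\ip yz.
\]
For $z\in\X$, $x=Q(y)$ and any $y'$, we have \cite[Lemma 3.2]{zhou}
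\begin{align}
F_h(z,y)&=h(z)-h(x)-\ip{y}{z-x}\ge\tfrac K2\norm{z-x}^2,\label{eq:F1}\\
F_h(z,y')&\le F_h(z,y)+\ip{y'-y}{x-z}+\tfrac1{2K}\norm{y'-y}_\star^2.\label{eq:F2}
\end{align}
Adding two instances of \eqref{eq:F1} gives
\begin{equation}\label{eq:coco}
\ip{y-y'}{Q(y)-Q(y')}\ge K\norm{Q(y)-Q(y')}^2,
\end{equation}
so $Q$ is Lipschitz. The remaining assumptions of \cite{JP} are the following, where $\gamma_k\le1$ can be arranged by discarding initial terms.
\begin{description}
\item[(A4)] (Reciprocity) If $Q(y_n)\to x$, then $F_h(x,y_n)\to0$.
\item[(A5)] $0<\gamma_k\le1$, $\sum_k\gamma_k=\infty$ and $\sum_k\gamma_k^2<\infty$.
\end{description}
We use (A4) only in Section~\ref{sec:update}. It is a real restriction. For $h=\frac12\norm{\cdot}_2^2$ on the unit disc, unit vectors $u_n\to x$ and $t_n\ge1$, we have $Q(t_nu_n)=u_n$, but $F_h(x,t_nu_n)=t_n(1-\ip{u_n}{x})$ need not tend to zero.

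Both of our algorithms are forms of lazy mirror descent \cite{NY,nesterov}. At iteration $k$ they hold a dual vector $Y_k$ determined by the past, draw one independent sample $\omega_k$, and compute
\begin{equation}\label{eq:oracle}
X_k=Q(Y_k),\qquad G_k=\nabla F(X_k;\omega_k),\qquad \mu_k\in S(X_k),\qquad s_k=\nabla c(X_k)\mu_k.
\end{equation}
Here $\mu_k$ is a measurable function of $X_k$, with $\mu_k=0$ when $X_k$ is feasible.

Put $U_k=G_k-\nabla f(X_k)$. Let the weights $\alpha_k\ge0$ be determined before $\omega_k$ is drawn and be at most a fixed multiple of $\gamma_k$. Then, almost surely,
\begin{equation}\label{eq:noise}
\sum_k\alpha_kU_k,\qquad\sum_k\alpha_k\ip{U_k}{X_k},\qquad\sum_k\alpha_k^2\norm{U_k}_\star^2\qquad\text{converge.}
\end{equation}
Indeed, the first two series are $L^2$-bounded martingales and the third has finite expectation. The convergence proofs below are deterministic arguments on this event.

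\section{Convergence Analysis}\label{sec:main}

Let $p$ be admissible. By \eqref{eq:kkt}, a feasible stationary point of $\PU q$ with $q\le p$ is stationary for $\PU p$, and so solves $\PC$. This suggests raising $q$ from zero in small increments and stopping at the first feasible stationary point. There are three obstacles. The problems met on the way need not be coherent, so SMD is not known to converge on them. Coherence gives no rate, yet the feasibility test must be passed before $q$ overshoots. Finally, successive searches could end near different solutions.

The method works in stages $j=1,2,\dots$ and never resets the counter $k$. A \emph{block} of stage $j$ is a range of iterations $B=[a,b)$, where $b$ is the first index with $\sum_{k=a}^{b-1}\gamma_k\ge j^3$. This sum is at most $j^3+1$. We write
\[
\av_B(u_k)=\sum_{k\in B}\gamma_ku_k\Big/\sum_{k\in B}\gamma_k .
\]
Given a tolerance $\delta$, the block is \emph{quiet} if $\norm{X_k-X_a}\le\delta$ for $a\le k\le b$. In statements about a block, $Y_b$ and $X_b$ denote the values before any subsequent reset.

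\begin{algorithm}[ht]
\caption{(SMD with a search over the penalty parameter)}\label{alg:sweep}
Set $k=0$, $\delta=1$ and $Z_0=Q(0)$. For $j=1,2,\dots$ perform the following stage.
\begin{enumerate}
\item Halve $\delta$ and set $q=0$.
\item \emph{Trial.} Reset $Y_k=0$. Run consecutive blocks of
\begin{equation}\label{eq:trial}
Y_{k+1}=Y_k-\gamma_k\,(G_k+qs_k+Y_k/j)
\end{equation}
until one of them, $B=[a,b)$, is quiet. Put $x=X_a$.
\item If $M(x)\le\sqrt\delta$, go to Step 4. Otherwise, if $q<j$, add $1/j$ to $q$ and go to Step 2. Otherwise set $Z_j=Z_{j-1}$ and end the stage.
\item \emph{Check.} Starting from $Y_b$, run one block $B'=[b,b')$ of $Y_{k+1}=Y_k-\gamma_ks_k$, still drawing $G_k$. If
\begin{equation}\label{eq:check}
\max_{b\le k\le b'}\norm{X_k-x}\le j^{-2}\quad\text{and}\quad\norm{\av_B(G_k)-\av_{B'}(G_k)}_\star\le j^{-2},
\end{equation}
output $Z_j=x$, $q_j=q$, $\lambda_j=q\av_B(\mu_k)$ and end the stage. Otherwise go to Step 1.
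\end{enumerate}
\end{algorithm}

Algorithm~\ref{alg:sweep} stores a fixed number of vectors. It uses neither values of $f$ nor any constant of the problem. The term $Y_k/j$ makes \eqref{eq:trial} a mirror descent step for $P_q+h/j$. Such discounting of the dual variable appears in \cite{CGM}, and selecting a solution by a vanishing regularization is a classical idea \cite{browder}. The check will let us apply coherence at $p$ to a trial that was run at a smaller $q$.

In the rest of this section we fix a sample path on which $\sum_k\gamma_kU_k$ converges, and put
\[
R_k=\sum_{l\ge k}\gamma_lU_l\to0,\qquad \bar R=\sup_k\norm{R_k}_\star .
\]
The first lemma says that movement of the primal iterate lowers the objective, whether or not the problem is coherent.

\begin{lemma}[Descent]\label{lem:descent}
Fix $w\in\{0,1\}$, $q,\varepsilon\ge0$ and $T,C,\eta>0$, and let $\Phi=wf+qM+\varepsilon h$. There is $k_0$ with the following property. Suppose that $k_0\le a\le b$, that $\sum_{k=a}^{b-1}\gamma_k\le T$, and that the iterates $Y_a,\dots,Y_b$ have norm at most $C$ and satisfy $Y_{k+1}=Y_k-\gamma_k(wG_k+qs_k+\varepsilon Y_k)$ for $a\le k<b$. Then
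\[
\Phi(X_b)+\frac KT\norm{X_b-X_a}^2\le\Phi(X_a)+\eta .
\]
\end{lemma}

The proof, given in Appendix~\ref{app:descent}, adapts the differential inclusion method of \cite{BHS,DR,DDKL} to the dual recursion.

\begin{lemma}[Termination of the stages]\label{lem:term}
During a trial of stage $j$ with parameter $q$,
\begin{equation}\label{eq:Ybound}
\norm{Y_k}_\star\le jL(1+q)+2\bar R .
\end{equation}
Every stage ends after finitely many iterations.
\end{lemma}

\begin{proof}
Since $\gamma_kU_k=R_k-R_{k+1}$, the vector $W_k=Y_k-R_k$ satisfies
\[
W_{k+1}=\Big(1-\frac{\gamma_k}j\Big)W_k-\frac{\gamma_k}j\Big(j\big(\nabla f(X_k)+qs_k\big)+R_k\Big).
\]
Its norm is at most $\bar R$ at the start of the trial. By induction it stays at most $jL(1+q)+\bar R$, which gives \eqref{eq:Ybound}.

Put $T=j^3+1$ and suppose that a trial never ends. Each of its blocks $[a,b)$ has an index $l\in(a,b]$ with $\norm{X_l-X_a}>\delta$. Apply Lemma~\ref{lem:descent} on $[a,l)$ and on $[l,b)$, with $\Phi=P_q+h/j$ and $\eta=K\delta^2/(4T)$. Every sufficiently late block then lowers $\Phi$ by at least $K\delta^2/(2T)$. This is impossible, because $\Phi$ is bounded on $\X$.

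At most $j^2+1$ trials follow each visit to Step 1. So if stage $j$ never ends, the check fails infinitely often. Along these checks $j$ is fixed, $\delta\to0$, $a\to\infty$, and $M(X_b)\le\sqrt\delta+L\delta\to0$. During a check, $\norm{Y_k}_\star\le jL(1+j)+2\bar R+LT$. Lemma~\ref{lem:descent} with $\Phi=M\ge0$ therefore gives $\max_{b\le k\le b'}\norm{X_k-X_b}\to0$. Hence $\max_{a\le k\le b'}\norm{X_k-x}\to0$.

By uniform continuity, the averages of $\nabla f(X_k)$ over $B$ and $B'$ differ by $o(1)$. The averages of $U_k$ tend to zero because $R_k\to0$. Thus \eqref{eq:check} eventually holds, a contradiction.
\end{proof}

Below, $C$ denotes constants that may depend on $p$ and on the sample path, but not on the stage, the block or the point $z$. Note that $\delta\le2^{-j}\le2j^{-2}$ during stage $j$.

\begin{lemma}[Quiet blocks]\label{lem:quiet}
Fix $p>0$. Let $B=[a,b)$ be the quiet block of a trial of stage $j$ with $q\le p$. Put $x=X_a$ and $\bar\mu=\av_B(\mu_k)$. Then
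\begin{equation}\label{eq:feas}
(1-|\bar\mu|_\star)\,M(x)\le2L\delta,
\end{equation}
and, for all $z\in\X$,
\begin{equation}\label{eq:block}
\av_B\ip{\nabla f(X_k)+qs_k}{X_k-z}+\frac1j\av_B\Big(h(X_k)-h(z)+\frac K2\norm{X_k-z}^2\Big)\le\frac C{j^2}.
\end{equation}
If $j\to\infty$ and $(x,q,\bar\mu)\to(x^*,q^*,\mu^*)$ along a sequence of such blocks, then
\begin{equation}\label{eq:limit}
\mu^*\in S(x^*),\qquad\ip{\nabla f(x^*)+q^*\nabla c(x^*)\mu^*}{z-x^*}\ge0\quad(z\in\X).
\end{equation}
\end{lemma}

\begin{proof}
For $k\in B$ we have $\ip{\mu_k}{c(x)}\ge M(X_k)-L\delta\ge M(x)-2L\delta$. Averaging and using \eqref{eq:holder},
\begin{equation}\label{eq:feas2}
M(x)-2L\delta\le\ip{\bar\mu}{c(x)}\le|\bar\mu|_\star M(x).
\end{equation}
This proves \eqref{eq:feas}.

Let $v_k=\nabla f(X_k)+qs_k+Y_k/j$. By \eqref{eq:Ybound}, $\norm{v_k}_\star\le C$. Also $\sum_{k\in B}\gamma_kv_k=Y_a-Y_b-R_a+R_b$ has norm at most $Cj$. Therefore
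\[
\av_B\ip{v_k}{X_k-z}=\ip{\av_B(v_k)}{x-z}+\av_B\ip{v_k}{X_k-x}\le\frac{CjD}{j^3}+C\delta .
\]
By \eqref{eq:F1}, $\ip{Y_k}{X_k-z}\ge h(X_k)-h(z)+\frac K2\norm{X_k-z}^2$, and \eqref{eq:block} follows.

In the limit, $\mu^*\in S$ and \eqref{eq:feas2} gives $\mu^*\in S(x^*)$. The second term of \eqref{eq:block} tends to zero. By uniform continuity of the gradients, the first tends to $\ip{\nabla f(x^*)+q^*\nabla c(x^*)\mu^*}{x^*-z}$.
\end{proof}

Inequality \eqref{eq:feas} makes up for the missing rate. Once $|\bar\mu|_\star$ is bounded away from $1$, the violation is $O(\delta)$, however slowly $x$ approaches $\Xopt$.

\begin{theorem}[Global convergence with an unknown parameter]\label{thm:main}
Assume \textup{(A1)--(A3)} and \textup{(A5)}, and suppose that an admissible $p$ exists. With probability $1$, Algorithm~\ref{alg:sweep} has the following properties.
\begin{enumerate}
\item[(a)] Every stage ends. All sufficiently late stages end in Step 4 and use no penalty parameter larger than $p$.
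\item[(b)] The sequence $(Z_j,\lambda_j)$ is bounded, and each of its cluster points $(x,\lambda)$ satisfies $x\in\Xopt$ and $\lambda\in\Lambda(x)$.
\item[(c)] If $\PU p$ is coherent, then $h$ has a unique minimizer $x^\dagger$ on $\Xopt$, and $Z_j\to x^\dagger$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Stages end by Lemma~\ref{lem:term}. We claim that, for all large $j$, every trial of stage $j$ with $q=\lfloor jp\rfloor/j$ ends with $M(x)\le\sqrt\delta$. Otherwise there are such trials with $j\to\infty$, $M(x)>\sqrt\delta$ and $(x,q,\bar\mu)\to(x^*,p,\mu^*)$. By \eqref{eq:limit}, $x^*$ is stationary for $\PU p$. Definition~\ref{def:adm}(i) gives $x^*\in\Xopt$, so $p\mu^*\in\Lambda(x^*)$. Definition~\ref{def:adm}(ii) then gives $|\mu^*|_\star<1$. Now \eqref{eq:feas} yields $M(x)=O(\delta)$ along the sequence. Since $\delta\to0$, this contradicts $M(x)>\sqrt\delta$.

For $j\ge p$ the value $\lfloor jp\rfloor/j$ lies on the grid $\{0,1/j,\dots,j\}$. So in a late stage every search that starts at Step 1 reaches Step 4 with $q\le p$.

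(b) Eventually $|\lambda_j|_\star\le q_j\le p$. Take a subsequence along which $(Z_j,\lambda_j)$ converges, and refine it so that $(Z_j,q_j,\bar\mu)\to(x^*,q^*,\mu^*)$. The point $x^*$ is feasible because $M(Z_j)\le2^{-j/2}$. By \eqref{eq:limit}, the limit $q^*\mu^*$ of $\lambda_j$ belongs to $\Lambda(x^*)$. Its norm is at most $p$. By \eqref{eq:kkt}, $x^*$ is stationary for $\PU p$, so $x^*\in\Xopt$.

(c) Minimizers of $P_p$ are stationary, so $p$ is exact and $\Xopt_p=\Xopt$. Let $z$ be any minimizer of $h$ on the compact set $\Xopt$. Coherence gives
\begin{equation}\label{eq:vc}
\ip{\nabla f(X_k)+ps_k}{X_k-z}\ge0\quad\text{for every }k.
\end{equation}
Consider a late stage $j$, with final blocks $B=[a,b)$ and $B'=[b,b')$, and put
\[
u=\av_B\ip{\nabla f(X_k)}{X_k-z},\qquad u'=\av_{B'}\ip{\nabla f(X_k)}{X_k-z}.
\]

We first bound $u'$ from below. We have $\sum_{k\in B'}\gamma_ks_k=Y_b-Y_{b'}$. By \eqref{eq:F1} and \eqref{eq:Ybound},
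\[
\ip{Y_b-Y_{b'}}{X_{b'}-z}\le D\norm{Y_b}_\star+h(z)-h(X_{b'})\le Cj .
\]
By \eqref{eq:check}, $\norm{X_k-X_{b'}}\le2j^{-2}$ on $B'$. Hence $\av_{B'}\ip{s_k}{X_k-z}\le Cj^{-2}$, and \eqref{eq:vc} gives $u'\ge-Cj^{-2}$.

Next we compare $u$ with $u'$. All iterates of $B$ and $B'$ lie within $2j^{-2}$ of $Z_j$. By \eqref{eq:check},
\[
\norm{\av_B(\nabla f(X_k))-\av_{B'}(\nabla f(X_k))}_\star\le j^{-2}+4\bar Rj^{-3}.
\]
Thus $|u-u'|\le Cj^{-2}$, and so $u\ge-Cj^{-2}$.

Finally, let $t=q_j/p\in[0,1]$. Since
\[
\nabla f(X_k)+q_js_k=t\big(\nabla f(X_k)+ps_k\big)+(1-t)\nabla f(X_k),
\]
the first term of \eqref{eq:block} is at least $(1-t)u\ge-Cj^{-2}$. Multiplying \eqref{eq:block} by $j$, we obtain
\[
\av_B\Big(h(X_k)-h(z)+\frac K2\norm{X_k-z}^2\Big)\le\frac Cj .
\]
By continuity of $h$, every cluster point $x$ of $Z_j$ satisfies $h(x)-h(z)+\frac K2\norm{x-z}^2\le0$. By (b), $x\in\Xopt$, so $h(x)\ge h(z)$ and $x=z$. Hence $Z_j\to z$. As $z$ was an arbitrary minimizer of $h$ on $\Xopt$, that minimizer is unique.
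\end{proof}

\begin{corollary}[Size of the penalty]\label{cor:size}
Under the assumptions of Theorem~\ref{thm:main}, almost surely
\[
\inf\{|\lambda|_\star: x\in\Xopt,\ \lambda\in\Lambda(x)\}\le\liminf_jq_j\le\limsup_jq_j\le\inf\{p: p\text{ is admissible}\}.
\]
In particular, suppose that $f$ and the inequality constraints are convex, the equality constraints are affine, and $\Lambda(x)=\{\bar\lambda\}$ on $\Xopt$. Then $Z_j\to x^\dagger$, $\lambda_j\to\bar\lambda$, and $q_j$ tends to $|\bar\lambda|_\star$, the infimum of the exact parameters.
\end{corollary}

\begin{proof}
The event used in the proof of the theorem does not depend on $p$. The bounds follow from (a), (b) and $|\lambda_j|_\star\le q_j$. In the convex case every $\PU p$ is coherent. If $\bar f$ is the optimal value, then \eqref{eq:holder} and minimality of the Lagrangian at a solution give
\[
P_p\ge f+\ip{\bar\lambda}{c}+(p-|\bar\lambda|_\star)M\ge\bar f+(p-|\bar\lambda|_\star)M\quad\text{on }\X .
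\]
So every $p>|\bar\lambda|_\star$ is exact and admissible. No $p<|\bar\lambda|_\star$ is exact, by \eqref{eq:kkt}.
\end{proof}

\section{The update rules for penalty parameters}\label{sec:update}

We now ask when a single sequence of iterates suffices, with no trials or resets.

A classical rule keeps the penalty above the norm of a multiplier estimate obtained from a quadratic subproblem \cite{han77}. For stochastic objectives, Wang, Ma and Yuan \cite{WMY} solve a sequence of penalty subproblems, and Na, Anitescu and Kolar \cite{NAK} adapt the penalty together with the batch size. Berahas, Curtis, Robinson and Zhou \cite{BCRZ} adapt a merit parameter in a stochastic SQP method for equality constraints. Their convergence analysis assumes that this parameter behaves well, and they rule out bad behaviour under further assumptions. The almost sure convergence of iterates and multipliers in \cite{CJW} is for a fixed merit parameter, and the single-loop exact penalty methods of \cite{LX,YLHLY} also fix the penalty. Several of these works give complexity bounds for stationarity, a question we do not address.

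The tests in \cite{JP} use the size of a gradient or of a step, which noise obscures. We return instead to the classical rule, with a multiplier estimate that needs no subproblem: the running average of $p_k\mu_k$. That ergodic averages in subgradient methods recover multipliers is known for deterministic convex problems \cite{LPS}. Here the average also serves as a test. Near an infeasible limit its norm approaches $p_k$, while a constraint qualification keeps it small relative to a large $p_k$. We put the weight $1/p_k$ on the objective, as in the merit function of \cite{BCRZ}.

\begin{algorithm}[ht]
\caption{(SMD with an averaged multiplier test)}\label{alg:single}
Choose $Y_0$, $p_0>0$, $\kappa>1$ and $\theta\in(0,1)$. For $k=0,1,\dots$ compute \eqref{eq:oracle}, put $\alpha_k=\gamma_k/p_k$, and set
\begin{gather*}
Y_{k+1}=Y_k-\alpha_k(G_k+p_ks_k),\qquad A_k=\sum_{l\le k}\alpha_l,\qquad\lambda_k=\frac1{A_k}\sum_{l\le k}\gamma_l\mu_l,\\
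p_{k+1}=\begin{cases}\kappa p_k&\text{if }|\lambda_k|_\star>\theta p_k,\\ p_k&\text{otherwise.}\end{cases}
\end{gather*}
\end{algorithm}

Once $p_k$ is constant, Algorithm~\ref{alg:single} is the iteration of \cite[Theorem 12]{JP}. Assume (A1)--(A3) and (A5), and fix a path on which \eqref{eq:noise} holds.

Put $\tau_k=\sum_{l\le k}\gamma_l$. Since $p_k$ is nondecreasing, $\tau_k\le p_kA_k$, and so $\nu_k:=\lambda_k/p_k\in S$. An increase at time $k$ requires $\theta p_k<\tau_k/\alpha_0$, and $p_0=\tau_0/\alpha_0$. Hence $p_k\le\kappa\tau_k/(\theta\alpha_0)$ for all $k$. The series $\sum_k\gamma_k/\tau_k$ diverges by the Abel--Dini theorem, so $A_k\to\infty$.

By \eqref{eq:F2}, for every $z\in\X$,
\begin{equation}\label{eq:fejer}
F_h(z,Y_{k+1})\le F_h(z,Y_k)-\alpha_k\ip{\nabla f(X_k)+p_ks_k}{X_k-z}+e_k(z),
\end{equation}
where $e_k(z)=-\alpha_k\ip{U_k}{X_k-z}+\frac1{2K}\norm{\alpha_kG_k+\gamma_ks_k}_\star^2$. By \eqref{eq:noise}, the series $\sum_ke_k(z)$ converges for all $z$ simultaneously. The next lemma is a pathwise form of the argument of \cite{zhou,JP}.

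\begin{lemma}\label{lem:fejer}
Assume \textup{(A4)} and let $\PU p$ be coherent. Suppose that $(p_k-p)\ip{s_k}{X_k-z}\ge0$ for all large $k$ and all $z\in\Xopt_p$. Then $X_k$ converges to a point of $\Xopt_p$.
\end{lemma}

\begin{proof}
For $z\in\Xopt_p$ put $\psi_k(z)=\ip{\nabla f(X_k)+ps_k}{X_k-z}\ge0$. By \eqref{eq:fejer}, the sequence $F_h(z,Y_k)+\sum_{l\ge k}e_l(z)$ decreases by at least $\alpha_k\psi_k(z)$ at every late step, and it is bounded below. So $F_h(z,Y_k)$ converges and $\sum_k\alpha_k\psi_k(z)<\infty$, for every $z\in\Xopt_p$.

Fix one such $z$. Since $A_k\to\infty$, there is a subsequence along which $\psi_k(z)\to0$ and $(X_k,\mu_k)\to(x,\mu)$, with $\mu\in S(x)$. The strict inequality in the definition of coherence forces $x\in\Xopt_p$. By (A4), $F_h(x,Y_k)\to0$ along the subsequence, and therefore along the whole sequence. Now \eqref{eq:F1} gives $X_k\to x$.
\end{proof}

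\begin{lemma}[Averaged multipliers]\label{lem:avg}
If $X_k\to x$, then $\nu_{k,i}\to0$ for each $i\in I$ with $c_i(x)<0$, and
\[
\liminf_k\ip{\nabla f(x)/p_k+\nabla c(x)\nu_k}{z-x}\ge0\qquad(z\in\X).
\]
\end{lemma}

\begin{proof}
For such $i$ we have $\mu_{k,i}=0$ eventually, while $p_kA_k\to\infty$. This gives the first claim. Summing the recursion, and using \eqref{eq:noise} and continuity of the gradients, we get
\[
Y_{k+1}=-A_k\nabla f(x)-A_k\nabla c(x)\lambda_k+o(A_k)+o(\tau_k).
\]
Thus $Y_{k+1}/(p_kA_k)=-\nabla f(x)/p_k-\nabla c(x)\nu_k+o(1)$, which is bounded. By \eqref{eq:F1}, $\ip{Y_{k+1}}{z-X_{k+1}}\le\max h-\min h$. Divide by $p_kA_k$ and let $k\to\infty$.
\end{proof}

\begin{lemma}[Finiteness of the penalty parameter]\label{lem:finite}
The sequence $p_k$ is eventually constant in each of the following cases:
\begin{enumerate}
\item[(I)] $\CQ1$ holds;
\item[(II)] $\CQ0$ and \textup{(A4)} hold, and $\PU p$ is coherent for all sufficiently large $p$.
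\end{enumerate}
\end{lemma}

\begin{proof}
(I) Since $\mu_k=0$ at feasible points, $\ip{s_k}{X_k-\hat x}\ge\zeta|\mu_k|_\star$ for all $k$. Summing \eqref{eq:fejer} with $z=\hat x$ gives $\zeta\sum_{l\le k}\gamma_l|\mu_l|_\star\le C+LDA_k$. So $\lambda_k$ is bounded, and only finitely many increases are possible.

(II) Suppose that $p_k\to\infty$. By Lemma~\ref{lem:exact}, there is $p$ such that every $p'\ge p$ is exact and gives a coherent problem. Divide the coherence inequality by $p'$ and let $p'\to\infty$. This shows that $\ip{s_k}{X_k-z}\ge0$ for all $k$ and all $z\in\Xopt$. By Lemma~\ref{lem:fejer}, $X_k\to x\in\Xopt$.

At the times of increase, $|\nu_k|_\star>\theta$. Let $\nu\ne0$ be a cluster point of $\nu_k$ along these times. Lemma~\ref{lem:avg} gives $\nu\in N(x)$ and $\ip{\nabla c(x)\nu}{z-x}\ge0$ for all $z\in\X$. This contradicts $\CQ0$.
\end{proof}

\begin{theorem}[Global convergence of the last iterate]\label{thm:single}
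Assume \textup{(A1)--(A5)} and either \textup{(I)} or \textup{(II)}. Almost surely, the parameter $p_k$ of Algorithm~\ref{alg:single} is eventually equal to a finite value $p_\infty$. Almost surely on the event that $\PU{p_\infty}$ is coherent, $X_k$ converges to a point $x\in\Xopt$ and the distance from $\lambda_k$ to $\Lambda(x)$ tends to zero.

In particular, all of this holds with probability $1$ if $\CQ0$ or $\CQ1$ holds and $\PU p$ is coherent for every $p\ge p_0$, whether or not $p_0$ is exact.
\end{theorem}

\begin{proof}
The first claim is Lemma~\ref{lem:finite}. If $\PU{p_\infty}$ is coherent, Lemma~\ref{lem:fejer} with $p=p_\infty$ gives $X_k\to x\in\Xopt_{p_\infty}$. Since $\ip{\mu_k}{c(X_k)}=M(X_k)$, we have $\ip{\mu_k}{c(x)}\to M(x)$. Also $\tau_k/(p_\infty A_k)\to1$. Hence $\ip{\nu_k}{c(x)}\to M(x)$.

After the last increase, $|\nu_k|_\star\le\theta$. So \eqref{eq:holder} gives $M(x)\le\theta M(x)$, and $x$ is feasible. A feasible minimizer of $P_{p_\infty}$ solves $\PC$. Finally, $\lambda_k$ is bounded, and its cluster points lie in $\Lambda(x)$ by Lemma~\ref{lem:avg}.
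\end{proof}

\subsection{One coherent parameter does not suffice for the last iterate}

By a \emph{first-order method} we mean any rule that chooses query points $X_k\in\X$ as measurable functions of a random seed and of the exact values and gradients of $f$ and $c$ at the earlier queries. This includes SMD with any regularizer, step sizes, batch sizes and penalty updates.

Let $\mathcal P$ be the class of $C^\infty$ problems on $\X=[-1,1]$ that have one inequality constraint, a unique solution, and an admissible $p\le2$ for which $\PU p$ is coherent. It contains the convex problem
\begin{equation}\label{eq:base}
f(x)=\tfrac12(x-1)^2,\qquad c(x)=x\le0,
\end{equation}
whose solution is $0$, with multiplier $1$.

\begin{theorem}\label{thm:lower}
Suppose that the queries of a first-order method converge almost surely to $0$ on problem \eqref{eq:base}. For every $\eta>0$ there is a problem in $\mathcal P$, with solution in $[1/3,2/3]$, on which the queries converge to $0$ with probability at least $1-\eta$. Hence no first-order method has queries that converge almost surely to the solution on every problem in $\mathcal P$.
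\end{theorem}

\begin{proof}
As usual for oracle lower bounds \cite{NY}, we change the problem where the method does not look. The work is to keep the changed problem coherent.

On problem \eqref{eq:base}, the number $H$ of queries in $[1/3,2/3]$ is almost surely finite. Choose $n_1$ with $\mathbb P(H>n_1)\le\eta/2$. Cut $[1/3,2/3]$ into $n_2\ge2n_1/\eta$ equal intervals. On $\{H\le n_1\}$, at most $n_1$ of their interiors are queried. So one interior $J=(z-r,z+r)$ is queried with probability at most $\eta/2+n_1/n_2\le\eta$. By increasing $n_2$ we can make $r$ as small as we wish.

Let $\beta(t)=\exp(1-1/(1-t^2))$ for $|t|<1$ and $\beta(t)=0$ otherwise, and put $b(x)=\beta((x-z)/r)$. Choose $\phi\in C^\infty(\R)$ with $0\le\phi'\le1$, with $\phi'=0$ on $(-\infty,0]$, and with $\phi(t)=t$ for $t\ge1/4$. Put $p=1-z$ and
\[
\tilde c(x)=x-(1+x)b(x),\qquad
\tilde f(x)=\begin{cases}f(x)+p\big(x-\phi(\tilde c(x))\big),&x\in J,\\ f(x),&x\notin J.\end{cases}
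\]
Near the endpoints of $J$ we have $\tilde c>1/4$, and so $\tilde f=f+p(1+x)b$. Thus both functions are smooth, and outside $J$ they agree with $c$ and $f$ to all orders. On the new problem the method therefore makes the same queries as on \eqref{eq:base} with probability at least $1-\eta$.

We claim that, for small $r$, every generalized gradient $g$ of $\tilde f+p\max(\tilde c,0)$ at $x\in\X$ satisfies
\begin{equation}\label{eq:needle}
g\,(x-z)\ge(x-z)^2 .
\end{equation}
For $x\le0$ we have $g\le x-1+p=x-z<0$. For $x>0$ outside $J$ we have $g=x-z$. For $x\in J$,
\[
g=x-z+p\big(\mu-\phi'(\tilde c(x))\big)\tilde c'(x),
\]
where $\mu$ is a subgradient of $\max(\cdot,0)$ at $\tilde c(x)$. The factor $\mu-\phi'(\tilde c(x))$ is nonnegative, and it vanishes unless $0\le\tilde c(x)\le1/4$.

In that range, $b(x)=(x-\tilde c(x))/(1+x)\in[1/20,2/5]$. On the compact set $\{t:1/20\le\beta(t)\le2/5\}$, the number $-\beta'(t)$ has the sign of $t$ and has absolute value at least some absolute constant $\beta_0>0$. If $r<\beta_0$, then
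\[
\tilde c'(x)=1-b(x)-\frac{1+x}r\,\beta'\Big(\frac{x-z}r\Big)
\]
has the sign of $x-z$ in this range. This proves \eqref{eq:needle}.

By \eqref{eq:needle}, no point other than $z$ is stationary. So $z$ is the unique minimizer of the penalized problem, and that problem is coherent. Since $\tilde c(z)=-1$, the point $z$ is the unique solution of the constrained problem, and its only multiplier is $0$. Hence $p$ is admissible and the new problem belongs to $\mathcal P$.
\end{proof}

If $p$ is supplied, Euclidean SMD converges on every problem in $\mathcal P$, by the argument of Lemma~\ref{lem:fejer} with $p_k\equiv p$. Passing from queries to outputs in Theorem~\ref{thm:main} is therefore a necessary cost of not knowing $p$.

\section{An Example}\label{sec:example}

Let $\X$ be the Euclidean ball of radius $2$ about the origin, let $u$ be a unit vector, and let $r>1$. Consider
\[
f(x)=\tfrac12\norm{x-ru}_2^2,\qquad c(x)=\tfrac12\big(\norm x_2^2-1\big)=0 .
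\]
The solution is $u$, with multiplier $r-1$. The generalized gradients of $P_p$ are $g=(1+p\mu)x-ru$, where $|\mu|\le1$ and $\mu c(x)=|c(x)|$. From $\ip u{x-u}=c(x)-\frac12\norm{x-u}_2^2$ we get
\begin{align*}
\ip g{x-u}&=\frac{1+r+p\mu}2\norm{x-u}_2^2+(p\mu-r+1)\,c(x)\\
&\ge\frac{1+r-p}2\norm{x-u}_2^2+(p-r+1)\,|c(x)| .
\end{align*}
So for $r-1<p<r+1$ the only stationary point is $u$, the problem $\PU p$ is coherent, and $p$ is admissible. For $p<r-1$ the parameter is not exact, by \eqref{eq:kkt}. For $p\ge r+1$ the point $-u$, whose multiplier is $-(r+1)$, is stationary, so coherence fails.

To meet the hypotheses of \cite[Theorem 12]{JP}, one must thus know the multiplier up to a relative error of $2/(r-1)$. With the Euclidean regularizer in dimension at least two, (A4) fails as well. Theorem~\ref{thm:main} and Corollary~\ref{cor:size} need no information about $r$. For any noise satisfying (A1)--(A2), they give $Z_j\to u$, $\lambda_j\to r-1$ and $q_j\to r-1$ almost surely.

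\section{Summary}

The existence of one admissible penalty parameter with a coherent penalized problem is enough for a single-sample mirror descent method to converge almost surely to a global solution, for every continuous strongly convex regularizer. In this generality convergence can be guaranteed for outputs but not for query points. If coherence holds for all parameters from the initial one upwards, the averaged multiplier test gives convergence of the last iterate with a finite penalty, under reciprocity and a constraint qualification.

The results are asymptotic and assume exact constraint evaluations. Theorem~\ref{thm:main} does not cover problems in which every exact and coherent parameter is at most the largest multiplier norm at a solution. We also do not know whether Algorithm~\ref{alg:single} converges when coherence holds for large parameters but fails at $p_\infty$.

\appendix

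\section{Proof of Lemma~\ref{lem:descent}}\label{app:descent}

\begin{proof}
Let $x=Q(y)$, $\mu\in S(x)$ and $v=w\nabla f(x)+q\nabla c(x)\mu+\varepsilon y$. We have $M(z)\ge\ip\mu{c(z)}$, with equality at $z=x$. Together with \eqref{eq:F1} and uniform continuity of the gradients on $\X$, this gives
\begin{equation}\label{eq:sub}
\Phi(z)\ge\Phi(x)+\ip v{z-x}-\rho(\norm{z-x})\norm{z-x}\qquad(z\in\X).
\end{equation}
Here $\rho$ is continuous, $\rho(0)=0$, and $\rho$ does not depend on $y$ or $\mu$.

Suppose that the lemma is false. Then its conclusion fails on a sequence of ranges $[a_n,b_n)$ that satisfy its hypotheses and have $a_n\to\infty$. We may assume that $T_n=\sum_{k=a_n}^{b_n-1}\gamma_k$ converges to some $T'\in[0,T]$. Divide $[0,T_n)$ into consecutive half-open intervals of lengths $\gamma_k$, $a_n\le k<b_n$. On the interval belonging to $k$, put
\[
y_n(t)=Y_k,\qquad v_n(t)=w\nabla f(X_k)+qs_k+\varepsilon Y_k .
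\]
On $[T_n,T]$, put $y_n(t)=Y_{b_n}$ and $v_n(t)=0$. Then $\norm{v_n(t)}_\star\le V:=L(1+q)+\varepsilon C$, and
\[
\sup_{0\le t\le T}\norm{y_n(t)-y_n(0)+\int_0^tv_n(s)\,ds}_\star\le V\sup_{k\ge a_n}\gamma_k+2\sup_{k\ge a_n}\norm{R_k}_\star\to0 .
\]
By the Arzelà--Ascoli theorem and weak compactness, we may pass to a subsequence along which $y_n\to y$ uniformly and $v_n\to v$ weakly in $L^2$. The limit $y$ is Lipschitz, satisfies $\dot y=-v$ almost everywhere, and is constant on $[T',T]$. The curve $x=Q\circ y$ is Lipschitz, and $Q\circ y_n\to x$ uniformly.

For $t<T_n$, the pair $(Q(y_n(t)),v_n(t))$ satisfies \eqref{eq:sub}. Fix $z$, integrate over an arbitrary measurable subset of $[0,T'']$ with $T''<T'$, and pass to the limit. It follows that $(x(t),v(t))$ satisfies \eqref{eq:sub} at this $z$ for almost every $t<T'$. By taking a countable dense set of points $z$ and using continuity, we can choose one null set for all $z\in\X$.

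The function $\Phi\circ x$ is Lipschitz. Indeed, $f$, $M$ and $h^*$ are Lipschitz, and $h(x(t))=\ip{y(t)}{x(t)}-h^*(y(t))$. For almost every $t\in(0,T')$ we may therefore put $z=x(t-s)$ in \eqref{eq:sub}, divide by $s$ and let $s\downarrow0$. With \eqref{eq:coco}, this gives
\[
(\Phi\circ x)'(t)\le\ip{v(t)}{\dot x(t)}=-\ip{\dot y(t)}{\dot x(t)}\le-K\norm{\dot x(t)}^2 .
\]
Since $x$ is constant on $[T',T]$, integration and the Cauchy--Schwarz inequality yield
\[
\Phi(x(T))+\frac KT\norm{x(T)-x(0)}^2\le\Phi(x(0)).
\]
But $X_{a_n}\to x(0)$, $X_{b_n}\to x(T)$, and $\Phi$ is continuous. So the conclusion of the lemma holds on $[a_n,b_n)$ for large $n$, a contradiction.
\end{proof}

\end{document}
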